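# Limits of identifiability in sparse nonlinear factor analysis with latent library sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequencing counts are often modeled as negative binomial, with mean equal to a library size times a sparse nonlinear function of latent factors. Moran and Krishnan (2026) identify this model from anchor features when library sizes are known, and leave the latent case open. We study that case, keeping their other assumptions and taking the library size independent of the factors. Their theorem does not extend. With two or more dependent factors, a single count distribution can be generated by *every* support pattern that has the given anchors and no zero rows. We then determine how much regularity restores. If, in anchor coordinates, the factor density is positive on a convex support and the decoder is locally Lipschitz, two equivalent models have the same support row and dispersion for all features but at most one. The exception does occur, the condition on the support cannot be dropped, and no Hölder exponent below one suffices. For log-normal library sizes and factors with a density in anchor coordinates, we characterize exactly which pairs of support patterns can be confused.

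## 1 Introduction

The counts in an RNA-sequencing sample reflect both its biological state and the depth to which it was sequenced. Deep generative models separate the two by writing each gene's mean as a sample-specific library size times a nonlinear function of latent factors. When this function is sparse, its support assigns genes to factors, and the resulting gene sets are interpreted as pathways.

Such an interpretation requires the data to determine the support. Moran and Krishnan (2026, Theorem 2) prove that they do, provided each factor has two anchor features, certain non-degeneracy conditions hold, and library sizes are known. Their result allows dependent factors and needs no smoothness. The model they fit, however, has latent library sizes, and their Remark 3 leaves its identifiability open.

The difficulty is that $K$ groups of anchors must now account for $K+1$ latent quantities. Doubling every anchor mean may reflect a change in the factors or a doubling of the library size. Further anchors do not resolve this, since they scale in the same way.

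In this paper, we give counterexamples and positive results that delimit each other. First, under the original assumptions the anchors remain identifiable, but every pattern of nonzero non-anchor rows can be compatible with the same data. Second, a Lipschitz decoder and a factor density positive on a convex support reduce this ambiguity to a single feature, and this is best possible. Third, log-normal library sizes restrict the ambiguity to nested patterns. Finally, we relate identifiability of the factor distribution to scaling symmetries of the decoder. The counterexamples use dependent factors, and they must: with at least two factors, all known to be independent, everything is identifiable.

**Overview.** Section 2 sets up the model. Section 3 states the results for one study and then for several. All proofs are in Appendix A.

### 1.1 Related Work

**Anchor methods.** The closest result is Theorem 2 of Moran and Krishnan (2026), which builds on Moran et al. (2022) and the parallel-rows argument of Bing et al. (2023). Our recovery of the anchors is their argument with the mean vector appended. Kim and Zhou (2026) recover nonlinear factor structure from pairwise dependence, assuming that a threshold separates the pairs of features that share a factor. A latent library size acts on all features at once, and we assume no such separation.

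**Unknown scale.** Log-normal latent library sizes are used by Lopez et al. (2018). That proportions do not determine the dependence among absolute abundances is familiar from compositional data analysis (Aitchison, 1982). Part 3 of our Theorem 4 is a form of this ambiguity. Our main question is whether an unknown scale can also change the support and the dispersions.

**Measurement error.** On the log scale, the library size is an error common to all features. Moving a convolution factor between signal and error is an idea going back to Reiersøl (1950). Our treatment of independent factors is the argument of Kotlarski (1967). The exception in Theorem 2 is related to the reversible additive-noise models of Zhang and Hyvärinen (2009) and the exceptional families of Schennach and Hu (2013).

## 2 Model

### 2.1 Review: known library sizes

Let $z\in\mathbb R^K$ be the factors, $w_j$ the $j$th row of the masking matrix $W$, and $F_j=f_j(w_j\odot z)>0$. Given $z$ and the library size $\ell>0$, the counts are independent with
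$$x_j\sim \mathrm{NB}(\text{mean}=\ell F_j,\ \text{inverse dispersion}=\phi_j),\qquad j=1,\dots,G. \tag{2.1}$$
We take $0<\phi_j<\infty$ and $\mathbb E F_j^2<\infty$. The following conditions restate Assumptions 2–6 of Moran and Krishnan (2026).

**Assumption 1 (Anchors).** There are disjoint sets $\mathcal A_1,\dots,\mathcal A_K$, each with at least two features. The $F_j$ with $j\in\mathcal A_k$ are positive multiples of one strictly monotone function of $z_k$. No other pair of features has almost surely proportional means.

**Assumption 2 (Covariances).** If $l\ne p$, $c\ne0$ and $\operatorname{Cov}(F_l-cF_p,F_r)=0$ for all $r\notin\{l,p\}$, then $F_l=cF_p$ almost surely. Each anchor is also correlated with some feature outside its anchor pair.

**Assumption 3 (Non-degeneracy).** The conditional law of $z_k$ given $z_{-k}$ is almost surely non-atomic. If $w_{jk}\ne0$, then $F_j$ is not almost surely a function of $z_{-k}$.

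With $\ell$ known, these assumptions identify the anchors, $K$, the support of $W$, the dispersions, and the factor distribution up to coordinatewise maps and relabeling.

### 2.2 Latent library sizes

From now on, a **model** is an instance of (2.1) satisfying Assumptions 1–3 in which $\ell$ is unobserved, independent of $z$, and has an unknown law with $\mathbb E\ell^2<\infty$. Two models are **equivalent** if they give the same law of $x$. Hats denote the second model.

Let $j(k)$ be the first element of $\mathcal A_k$, and let $\mathcal J$ be the set of non-anchor features. We use the *anchor coordinates*
$$L=\log\ell,\qquad V_k=\log F_{j(k)},\qquad g_j(V)=\log F_j\quad(j\in\mathcal J).$$
Strict monotonicity makes $V$ a coordinatewise reparameterization of $z$. The **pattern** of the model is $S=(S_j)_{j\in\mathcal J}$, where $S_j=\{k:w_{jk}\ne0\}$. By Assumption 3, $k\notin S_j$ exactly when $g_j(V)$ is almost surely a function of $V_{-k}$.

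Write $\mathbf 1$ for a vector of ones. Two models **agree** if they have the same dispersions and, for some constant $d$,
$$\widehat L\overset d=L-d,\qquad (\widehat V,\widehat g(\widehat V))\overset d=(V,g(V))+d\mathbf 1 .$$
Such models have the same pattern, and the same factor distribution up to coordinatewise maps.

To separate scale from composition, set
$$T=V_1,\qquad U=(V_k-V_1)_{k\ge2},\qquad H_j=g_j(V)-V_1=h_j(U,T).$$
A feature $j\in\mathcal J$ is **homogeneous** if $H_j$ is almost surely a function of $U$. For example, this holds if $F_j$ is a positive linear combination of anchor means. Anchors count as homogeneous.

## 3 Identifiability

Equivalent models always share $K$, the anchor sets and the anchor dispersions (Lemma 2). We label their factors so that $\mathcal A_k=\widehat{\mathcal A}_k$.

### 3.1 Single-Study Model

#### 3.1.1 Unrestricted library sizes

**Theorem 1.** *Fix $K\ge2$, the anchor sets, a nonempty $\mathcal J$, and any dispersions.*

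1. *There is one law of $x$ that is generated, for every pattern $S$ with all $S_j\ne\emptyset$, by a model with pattern $S$. In each model, $V$ has a density and $g$ is bounded and infinitely differentiable.*
2. *For each $\alpha\in(0,1)$, there is one law of $x$ that is generated, for every pattern $S$ with $1\in S_j$ for all $j$, by a model with pattern $S$. In each model, $V$ has an almost everywhere positive density on $\mathbb R^K$ and $g$ is locally $\alpha$-Hölder.*

*In both parts, all the library-size laws can be taken arbitrarily close in total variation to the standard log-normal.*

The construction attaches one independent random rescaling to each pattern. The model for $S$ assigns its own rescaling to the factors and all the others to the library size. The work lies in making each assignment produce the prescribed support.

The first example has disconnected factor supports and the second has rough decoders. Excluding both restores almost all of the support.

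**Definition 1.** A model is **regular** if there is an open convex $O\subseteq\mathbb R^K$ such that $V$ has a density that is positive almost everywhere on $O$ and zero elsewhere, and $g$ is locally Lipschitz on $O$.

**Theorem 2.** *For equivalent regular models, the following hold.*

1. *If $j\in\mathcal J$ and $\phi_j=\widehat\phi_j$, then $S_j=\widehat S_j$.*
2. *At most one feature $a$ has $\phi_a\ne\widehat\phi_a$. If there is one, it is the only non-homogeneous feature in each model.*
3. *There is such a pair, with $K=2$ and $G=5$, for which both $\phi_a\ne\widehat\phi_a$ and $S_a\ne\widehat S_a$.*

Thus the support and dispersions are identifiable among regular models whenever the number of non-homogeneous features is not exactly one.

For part 1, a non-homogeneous feature confines $T$, with positive probability, to a countable set determined by the composition. This lets us replace both unknown library laws by discrete ones. One decoder is then assembled from countably many translates of the other, so the same partial derivatives vanish in both. Part 2 compares singular and absolutely continuous laws.

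**Corollary 1.** *Among models with nonsingular Gaussian factors and a finite ReLU decoder with softplus output, the support and all dispersions are identifiable. The factor covariance and the library-size law may both be unknown.*

**Remark 1.** The identification in Theorem 2 is not uniform. In Theorem 1(1), mix each law of $V$ with $N(0,I)$, giving the latter a small weight $\delta$. The assumptions persist, because condition (C) in Appendix A.2 is open. The resulting models are regular, their decoders do not depend on $\delta$, and their count distributions are within $\delta$ in total variation. Distinguishing their patterns requires at least order $1/\delta$ samples.

#### 3.1.2 Log-normal library sizes

**Theorem 3.** *Consider models in which $V$ has a density and $\ell$ is log-normal with unknown parameters.*

1. *Equivalent models have the same dispersions. They agree unless every feature is homogeneous.*
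2. *Two distinct patterns occur in equivalent models if and only if, after possibly exchanging them,*
$$\emptyset\ne S_j\subseteq\widehat S_j\quad\text{and}\quad|\widehat S_j|\ge2\qquad\text{for every }j\in\mathcal J. \tag{3.1}$$
*The sparser model has the larger variance of $\log\ell$. Every such pair can be realized with infinitely differentiable decoders.*

#### 3.1.3 The factor distribution

A **scaling symmetry** of $g:\mathbb R^K\to\mathbb R^{\mathcal J}$ is a number $b\ne0$ such that $g(v+b\mathbf 1)=g(v)+b\mathbf 1$ for all $v$.

**Theorem 4.** *Let $K\ge2$.*

1. *Equivalent models that both have independent factors agree.*
2. *Suppose two equivalent regular models have $O=\widehat O=\mathbb R^K$, real-analytic $g$ and $\widehat g$, and equal dispersions. If $g$ has no scaling symmetry, they agree.*
3. *Let $g$ be continuous with a scaling symmetry, and suppose no two coordinates of $(v,g(v))$ differ by a constant. Then there are equivalent models with decoder $g$ and positive factor densities whose factor distributions are not related by invertible measurable coordinatewise maps and permutations. If every $b\neq0$ is a symmetry, both library sizes can be log-normal.*

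### 3.2 Multi-Study Model

With several studies, Moran and Krishnan (2026, Definition 1) call a column support *canonically shared* if it occurs in every study. We allow each study its own library-size law.

**Corollary 2.** *Among multi-study models that are regular in every study, the canonical shared and study-specific supports are identifiable if no study has exactly one non-homogeneous feature. Without regularity, for any $M\ge2$ studies with $K\ge2$ factors each, one collection of count distributions is compatible with every number $0,1,\dots,K$ of canonically shared columns.*

## 4 Conclusion

Knowledge of the library size cannot be removed from the anchor-based identifiability theorem without a replacement. Independence of two or more factors is a complete replacement. Regularity recovers the support and dispersions up to one feature, and our examples show that neither of its conditions can be dropped. The exceptional example has one factor density supported on a half-plane. We have not determined whether the exceptional row can change when both densities are positive on all of $\mathbb R^K$.

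## References

- Aitchison, J. (1982). The statistical analysis of compositional data. *J. R. Stat. Soc. B* 44.
- Bing, X., Bunea, F. and Wegkamp, M. (2023). Detecting approximate replicate components of a high-dimensional random vector with latent structure. *Bernoulli* 29.
- Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*, revised edition. CRC Press.
- Kim, D. S. and Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- Lopez, R., Regier, J., Cole, M. B., Jordan, M. I. and Yosef, N. (2018). Deep generative modeling for single-cell transcriptomics. *Nature Methods* 15.
- Moran, G. E. and Krishnan, A. (2026). Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.
- Moran, G. E., Sridhar, D., Wang, Y. and Blei, D. M. (2022). Identifiable deep generative models via sparse decoding. *Trans. Mach. Learn. Res.*
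- Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.
- Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108.
- Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

## A Proofs

### A.1 Reduction to an additive model

Let $\Gamma_\phi$ denote a gamma variable with shape $\phi$ and rate one. Model (2.1) is a Poisson mixture with rates $\ell F_je^{\varepsilon_j}$, where the $\varepsilon_j=\log(\Gamma_{\phi_j}/\phi_j)$ are independent. The beta–gamma identity gives
$$\phi_j<\widehat\phi_j\quad\Longrightarrow\quad \varepsilon_j\overset d=\widehat\varepsilon_j+M_j,\qquad M_j=\log\mathrm{Beta}(\phi_j,\widehat\phi_j-\phi_j)+\log(\widehat\phi_j/\phi_j). \tag{A.1}$$
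The variable $M_j$ has a density and is bounded above. We define it symmetrically when $\phi_j>\widehat\phi_j$, and set $M_j=0$ when the two are equal. In distributional identities, each added noise variable is independent of the other variables on its side.

**Lemma 1 (Cancellation).** *Let $Z$ be real with $\mathbb Ee^Z<\infty$.*

*(a) If $X+Zq\overset d=X'+Zq$ for a fixed vector $q\ne0$, then $X\overset d=X'$.*

*(b) If $Z$ is independent of $V$, and $H_j$ is conditionally independent of $T+Z$ given $U$, then $j$ is homogeneous.*

*Proof.* The function $\zeta\mapsto\mathbb Ee^{\zeta Z}$ is continuous on $0\le\operatorname{Re}\zeta\le1$, analytic inside, and equal to one at zero. By Schwarz reflection, it cannot vanish on an interval of the imaginary axis. The characteristic functions of $X$ and $X'$ therefore coincide on a dense set, which proves (a).

For (b), draw $H_j'$ from the law of $H_j$ given $U$, conditionally independently of $(T,Z)$. Then $(U,T+Z,H_j)\overset d=(U,T+Z,H_j')$. Cancelling $Z$ shows that $H_j'=h_j(U,T)=H_j$ almost surely. Hence $H_j$ is degenerate given $U$. ∎

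**Lemma 2.** *Equivalent models have the same $K$, anchor sets and anchor dispersions, and*
$$(U,\,T+L,\,H+\varepsilon_{\mathcal J})\overset d=(\widehat U,\,\widehat T+\widehat L,\,\widehat H+\widehat\varepsilon_{\mathcal J}). \tag{A.2}$$
*If the laws of $L$ and $\widehat L$ differ by a shift, the models agree.*

*Proof.* We claim that distinct $l,p$ lie in one anchor set exactly when, for some $c>0$,
$$\mathbb E(x_l-cx_p)=0\quad\text{and}\quad\mathbb E[(x_l-cx_p)x_r]=0\quad\text{for all }r\notin\{l,p\}.$$
Necessity is immediate. Conversely, independence of $\ell$ gives the same equations with $F$ in place of $x$. Thus $\operatorname{Cov}(F_l-cF_p,F_r)=0$, and Assumptions 2 and 1 prove the claim. For such a pair,
$$1+\frac1{\phi_l}=\frac{\mathbb E[x_l(x_l-1)]}{c\,\mathbb E[x_lx_p]}.$$

For $s\in[0,1]^G$, the quantity $\mathbb E\prod_j(1-s_j)^{x_j}$ is the Laplace transform of the Poisson rates, so it determines their joint law. Take logarithms, keep the features $j(1),\dots,j(K)$ and $\mathcal J$, and cancel the known anchor noises. This determines the law of $(V+L\mathbf 1,\ g(V)+L\mathbf 1+\varepsilon_{\mathcal J})$. Subtracting the first coordinate from the others gives (A.2).

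For the last claim, rescale the second model so that $L\overset d=\widehat L$, and cancel $L$. The variance of $H_j+\varepsilon_j$ given $(U,T)$ is the trigamma function at $\phi_j$. That function is strictly decreasing, so the dispersions are equal. Cancelling $\varepsilon_{\mathcal J}$ completes the proof. ∎

### A.2 Proof of Theorem 1

In every example we take $z=V$ and $F_j=e^{V_k}$ for $j\in\mathcal A_k$. Let $C$ be the covariance matrix of the coordinatewise exponential of $(V,g(V))$. Consider the condition

> **(C)** $C_{12}\ne0$, and the vectors $(C_{l1},C_{l2})$ are pairwise linearly independent.

It implies Assumption 2. If $l,p$ are not in one anchor set, then an anchor of each of factors 1 and 2 lies outside $\{l,p\}$, so the covariances in that assumption cannot all vanish. Also, every anchor is correlated with an anchor of a different factor. This gives the last clause of the assumption, and forces $c=1$ when $l,p$ are in one anchor set.

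**Lemma 3 (Exchange).** *Let $K\ge2$, let $D\in\mathbb R^K$ have a density, and let $B_1,\dots,B_m$ be non-constant real variables independent of $D$. Assume all have finite exponential moments of every order. Let $g^0,\dots,g^m$ be continuous, with*
$$g^i(D+B_i\mathbf 1)=g^0(D)+B_i\mathbf 1\quad\text{almost surely},\qquad i=1,\dots,m. \tag{A.3}$$
*Suppose no two coordinates of $(D,g^0(D))$ differ by an almost sure constant.*

*Then the law of $D$ can be changed, preserving its null sets and by arbitrarily little in total variation, so that each pair $V^i=D+B_i\mathbf 1$, $g^i$ satisfies Assumption 1 and (C). With common dispersions, these pairs give the same law of $x$ whenever the law of $L_i+B_i$ does not depend on $i$.*

*Proof.* Let $F^0=\exp(D,g^0(D))$. By (A.3), the conditional means in model $i$ are the coordinates of $e^{L_i+B_i}F^0$. This gives the last claim and Assumption 1.

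The matrix $C$ of model $i$ is a positive multiple of
$$\mathbb E[F^0F^{0\top}]-\theta_i\,\mathbb EF^0\,\mathbb EF^{0\top},\qquad\theta_i=\frac{(\mathbb Ee^{B_i})^2}{\mathbb Ee^{2B_i}}<1 .$$
So (C) asks that finitely many entries and minors of these matrices be nonzero. We first treat them one at a time.

Under a point mass, the $(1,2)$ entry is $(1-\theta_i)F_1^0F_2^0>0$. For the minor in rows $l,p$, both $F^0_l/F^0_p$ and $F^0_1/F^0_2$ are non-constant on the support of $D$. There are therefore two support points at which both ratios differ. Let $A$ have the two values of $F^0$ as its columns, and let $A_{lp}$ consist of its rows $l,p$. Under the uniform law on these two points, the minor is
$$\tfrac14(1-\theta_i)\det A_{lp}\det A_{12}\ne0.$$
By continuity, each point mass can be replaced by the law of $D$ conditioned on a small ball.

Now consider mixtures of these finitely many laws and the original law. Each required entry or minor is a polynomial on the simplex of mixture weights, and is nonzero at some vertex. Almost every interior point makes them all nonzero. Choose one close to the original law. ∎

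This change of law preserves the null sets of each $V^i$, and hence preserves Assumption 3. The first clause of that assumption holds because $V^i$ has a density.

In both parts of the theorem we construct one variable $B_S$ for each pattern, and set
$$L_S=L_0+\sum_{S'\ne S}B_{S'},\qquad L_0\sim N(0,1),$$
with all terms independent. Then $L_S+B_S$ does not depend on $S$. The scales $b_S$ below may be arbitrarily small, which gives the final assertion of the theorem.

*Proof of part 1.* Choose positive numbers $b_S$ and $t_{Sk}$, for all patterns $S$ and all $k\le K$, which together with $1$ are linearly independent over $\mathbb Q$. Define centers and labels by
$$c_{Sk}=t_{Sk}\mathbf 1,\quad d_j(c_{Sk})=0,\qquad\quad c'_{Sk}=c_{Sk}+b_S\mathbf 1+e_k,\quad d_j(c'_{Sk})=b_S+\mathbb I\{k\in S_j\},$$
where $e_k$ is a coordinate vector. Let $D$ be a uniformly chosen center plus an independent uniform variable on $[0,\delta]^K$. Let $B_S$ be uniform on $\{0,b_S\}$.

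Fix $S$. The vector $D+B_S\mathbf 1$ lies in cubes based at the points $c+b\mathbf 1$, where $c$ is any center and $b\in\{0,b_S\}$. Give such a point the label $d_j(c)+b$. By rational independence, two of these points share a coordinate only if they are
$$c_{Sk}+b_S\mathbf 1\quad\text{and}\quad c'_{Sk}\qquad\text{for some }k. \tag{A.4}$$
These two points differ only in coordinate $k$, and their $j$th labels differ exactly when $k\in S_j$.

Since $S_j\neq\emptyset$, points that coincide on $S_j$ thus have the same $j$th label. For small $\delta$, the projections of the cubes onto $S_j$ are pairwise identical or disjoint. Hence some bounded smooth function $g^S_j$ of $v_{S_j}$ equals the label on every cube. For $k\in S_j$, the two cubes in (A.4) show that $g^S_j$ is not a function of $v_{-k}$. This verifies Assumption 3.

Equation (A.3) holds with $g^0$ equal to any one of the $g^S$. Each $g_j^0$ is locally constant on the support of $D$, so it does not differ from a coordinate of $D$ by a constant. For $j\ne j'$, the difference $d_j-d_{j'}$ is zero at every $c_{Sk}$, and is one at $c'_{Sk}$ for a pattern with $k\in S_j\setminus S_{j'}$. Lemma 3 now applies. ∎

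*Proof of part 2.* Let $\chi$ be the Cantor function of the symmetric Cantor set with ratio $2^{-1/\alpha}$, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. It is $\alpha$-Hölder and takes dyadic values outside a null set. It takes each dyadic value in $[0,1]$ on an interval.

Let $\tau_j$, $j\in\mathcal J$, be 1-periodic tent functions of height one with disjoint supports, all vanishing on a common interval. Choose $b_S>0$ so that the numbers $1/b_S$ are linearly independent over $\mathbb Q$. Define
$$g^S_j(v)=v_1+r^S_j(v),\qquad r_j^S(v)=\chi\Big(\tau_j(v_1/b_S)\Big[3+\sin\sum_{k\in S_j}(v_k-v_1)\Big]\Big).$$
The function $g^S_j$ is locally $\alpha$-Hölder and depends on exactly the coordinates in $S_j$. Indeed, it is unbounded in $v_1$, and it varies with each other $v_k$, $k\in S_j$, where $\tau_j=1/4$.

Let $\mathcal Q$ be the set of vectors $qe_j$ with $j\in\mathcal J$ and $q\in[0,1]$ dyadic. Along any line $t\mapsto v+t\mathbf 1$, the bracket above is a constant in $[2,4]$. So on that line, the vector $r^S$

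- is $b_S$-periodic,
- lies in $\mathcal Q$ for almost every $t$, and
- takes every value in $\mathcal Q$ on some interval.

Let $\Omega$ be the closed set on which all the $r^S$ coincide. Fix $S$ and a point $v$ with $r^S(v)\in\mathcal Q$. By Kronecker's theorem, the vectors $(nb_S/b_{S'})_{S'\ne S}$, $n\in\mathbb Z$, are dense modulo one. Some $n$ therefore satisfies
$$r^{S'}(v+nb_S\mathbf 1)=r^S(v)=r^S(v+nb_S\mathbf 1)\qquad\text{for all }S'.$$
Thus $\Omega+b_S\mathbb Z\mathbf 1$ has null complement for every $S$. In particular, $\Omega$ has positive measure.

Let $D$ be standard normal conditioned on $\Omega$, and let $\mathbb P(B_S=nb_S)\propto e^{-n^2}$ for $n\in\mathbb Z$. Then $D+B_S\mathbf 1$ has an almost everywhere positive density, which gives Assumption 3. Periodicity gives (A.3), with $g^0$ any one of the $g^S$.

Finally, the $r_j^S$ are bounded and non-constant, and they have disjoint supports and a common zero. Hence no two coordinates of $(v,g^S(v))$ differ by a constant. By (A.3) and positivity of the density, the same holds for $(D,g^0(D))$. Lemma 3 applies. ∎

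### A.3 Proof of Theorem 2

We use three standard facts about locally Lipschitz maps on open subsets of $\mathbb R^K$ (Evans and Gariepy, 2015, Chapters 2–3).

1. Two such functions have equal gradients almost everywhere on the set where they coincide.
2. The image of such a map into $\mathbb R^{K+1}$ is Lebesgue-null.
3. For such a map into $\mathbb R^K$, almost every fiber is countable, and the Jacobian vanishes almost everywhere on the preimage of any null set. Both statements follow from the area formula.

In a regular model, lines meet $O$ in intervals. Therefore $k\notin S_j$ exactly when $\partial_kg_j=0$ almost everywhere, and $j$ is homogeneous exactly when $\partial_th_j=0$ almost everywhere. Applying fact 3 to $(u,t)\mapsto(u,h_j(u,t))$, whose Jacobian is $|\partial_th_j|$, gives the following lemma.

**Lemma 4.** *In a regular model, the set $\{t:h_j(u,t)=y\}$ is countable for Lebesgue-almost every $(u,y)$. If $j$ is not homogeneous, the law of $(U,H_j)$ is not singular.*

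The next lemma removes the unknown library laws.

**Lemma 5.** *Suppose $(Y,T+L)\overset d=(\widehat Y,\widehat T+\widehat L)$, with $L$ independent of $(Y,T)$ and $\widehat L$ independent of $(\widehat Y,\widehat T)$. Suppose that, for a set of $y$ of positive probability, the laws of $T\mid Y=y$ and $\widehat T\mid\widehat Y=y$ are both discrete. Then there are discrete variables $B,\widehat B$ such that, for any random vectors $X,\widehat X$ and any fixed $q\ne0$,*
$$X+Lq\overset d=\widehat X+\widehat Lq\quad\Longrightarrow\quad X+\widehat Bq\overset d=\widehat X+Bq .$$

*Proof.* Choose such a $y$ at which the conditional laws of $T+L$ and $\widehat T+\widehat L$ coincide. Let $B,\widehat B$ have the two discrete conditional laws, so that $B+L\overset d=\widehat B+\widehat L$. Then
$$X+(\widehat B+L)q\overset d=\widehat X+(\widehat B+\widehat L)q\overset d=\widehat X+(B+L)q.$$
Cancel $L$ by Lemma 1. ∎

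*Proof of part 1.* Cancelling $\varepsilon_j$ in (A.2) gives
$$(U,T+L,H_j)\overset d=(\widehat U,\widehat T+\widehat L,\widehat H_j).$$
If $j$ is homogeneous, then $h_j$ and $\widehat h_j$ are the same function of $u$, almost everywhere for the common law of $U$. The same is true of $\nabla g_j$ and $\nabla\widehat g_j$, so $S_j=\widehat S_j$.

Otherwise, Lemma 4 shows that with positive probability $Y=(U,H_j)$ takes a value whose fibers in both models are countable. Lemma 5 yields
$$(V,g_j(V))+\widehat B\mathbf 1\overset d=(\widehat V,\widehat g_j(\widehat V))+B\mathbf 1. \tag{A.5}$$
So there is a countable set of shifts $d$ such that almost every $v\in\widehat O$ satisfies, for one of them,
$$v-d\mathbf 1\in O\quad\text{and}\quad\widehat g_j(v)=g_j(v-d\mathbf 1)+d .$$
By fact 1, if $\partial_kg_j$ vanishes almost everywhere then so does $\partial_k\widehat g_j$. Hence $\widehat S_j\subseteq S_j$. The reverse inclusion is symmetric. ∎

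*Proof of part 2.* By symmetry, assume $\phi_a<\widehat\phi_a$. By Lemma 2, $a\in\mathcal J$. Then (A.1) and (A.2) give
$$(U,T+L,H_a+M_a)\overset d=(\widehat U,\widehat T+\widehat L,\widehat H_a). \tag{A.6}$$
Thus $(\widehat U,\widehat H_a)$ has a density, and $a$ is not homogeneous in the second model. If it were homogeneous in the first, the last two coordinates of (A.6) would be conditionally independent given the first. This contradicts Lemma 1(b) applied to the second model.

Let $j\in\mathcal J\setminus\{a\}$, and suppose that $\phi_j>\widehat\phi_j$. Then
$$(U,T+L,H_a+M_a,H_j)\overset d=(\widehat U,\widehat T+\widehat L,\widehat H_a,\widehat H_j+M_j).$$
Both $(U,H_j)$ and $(\widehat U,\widehat H_a)$ have densities. By Lemma 4, conditioning on all coordinates but the second makes both $T$ and $\widehat T$ discrete. Applying Lemma 5 to (A.6),
$$(U,T+\widehat B,H_a+M_a)\overset d=(\widehat U,\widehat T+B,\widehat H_a).$$
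The left side has a density on $\mathbb R^{K+1}$. The right side lies on countably many locally Lipschitz graphs, which is impossible by fact 2.

Therefore $\phi_j\le\widehat\phi_j$, and
$$(U,H_a+M_a,H_j+M_j)\overset d=(\widehat U,\widehat H_a,\widehat H_j).$$
The right side is singular by fact 2. Since $M_a$ is independent and has a density, Fubini's theorem forces $(U,H_j+M_j)$ to be singular. So $M_j=0$, which means $\phi_j=\widehat\phi_j$. By Lemma 4, $j$ is homogeneous in both models. ∎

*Proof of part 3.* Use two anchors per factor and one further feature $a$. Let $\xi,\xi'$ be exponential with rate 3, let $\eta\sim N(0,\sigma^2)$, and let $\ell$ be log-normal, all independent. Put $s=\xi-\xi'$, and define two models with equal anchor dispersions:

| | First model | Second model |
|---|---|---|
| Factors | $(s-\eta,\ s+\eta)$ | $(\xi-\eta,\ \xi+\eta)$ |
| Library size | $\ell$ | $\ell e^{-\xi'}$ |
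| $g_a(v)$ | $\min(-v_1,v_2)$ | $\log(4/3)-v_1$ |
| $\phi_a$ | $3$ | $4$ |
| $S_a$ | $\{1,2\}$ | $\{1\}$ |

Both satisfy the moment conditions, Assumptions 1 and 3, and Definition 1, with $O=\mathbb R^2$ and $\widehat O=\{v_1+v_2>0\}$. The anchor means, including the library size, are the same random variables in both.

By memorylessness, $m=\min(\xi,\xi')$ is independent of $s$, and $e^{-2m}\sim\mathrm{Beta}(3,1)$. Since $\xi+\xi'=|s|+2m$, the Poisson rate of feature $a$ in the second model is
$$\ell e^{-\xi'}\cdot\tfrac43e^{\eta-\xi}\cdot\frac{\Gamma_4}4=\ell\,e^{\eta-|s|}\cdot\frac{e^{-2m}\Gamma_4}{3}.$$
Here $\eta-|s|=g_a(V)$, and $e^{-2m}\Gamma_4$ is a $\Gamma_3$ variable independent of $(\ell,s,\eta)$. The count distributions are therefore equal.

It remains to check (C). Write $\rho=e^{\sigma^2}$, and let $y$ denote $s$ in the first model and $\xi$ in the second. The covariances of $\psi(y)e^\eta$ with the two anchor means are a positive multiple of
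$$(\kappa/\rho-1,\ \kappa\rho-1),\qquad\kappa=\frac{\mathbb E[\psi(y)e^y]}{\mathbb E\psi(y)\,\mathbb Ee^y}.$$
For the second anchor and feature $a$, the values $(\kappa_2,\kappa_a)$ are $(64/45,\,128/135)$ in the first model and $(4/3,\,8/9)$ in the second. The determinant of their vectors is $(\kappa_2-\kappa_a)(\rho-1/\rho)\ne0$. The vector for the first anchor is $(\kappa_2\rho-1,\ \kappa_2/\rho-1)$. Its determinants with the other two tend to infinity with $\rho$, and $C_{12}\neq0$ once $\rho>\kappa_2$. So (C) holds for large $\sigma$. ∎

*Proof of Corollary 1.* A strictly monotone piecewise linear function with finitely many pieces is bi-Lipschitz onto $\mathbb R$, and $\log\circ\operatorname{softplus}$ is a Lipschitz diffeomorphism of $\mathbb R$. The models are thus regular with $O=\mathbb R^K$.

Each $H_j$ and $\widehat H_j$ is a Lipschitz function of a Gaussian vector, so it has all exponential moments. If $\phi_a<\widehat\phi_a$, then (A.6) and $\mathbb Ee^{-\phi_aM_a}=\infty$ contradict this. By symmetry the dispersions are equal, and Theorem 2(1) applies. ∎

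### A.4 Proof of Theorem 3

*Part 1.* If $L$ and $\widehat L$ have equal variances, the models agree by Lemma 2. Otherwise, exchange and rescale them so that $L\overset d=\widehat L+N$, with $N$ a centered, non-degenerate normal variable. Cancelling $\widehat L$ gives
$$(U,T+N,H+\varepsilon_{\mathcal J})\overset d=(\widehat U,\widehat T,\widehat H+\widehat\varepsilon_{\mathcal J}).$$
The normal density is positive. By Bayes' formula, the law of $T$ given $(U,T+N)$ therefore has the same null sets as its law given $U$. Fix $j\in\mathcal J$.

Suppose $\phi_j>\widehat\phi_j$. Then
$$(U,T+N,H_j)\overset d=(\widehat U,\widehat T,\widehat H_j+M_j).$$
On the left, the essential supremum of the third coordinate given the first two depends only on the first. On the right, it equals $\widehat H_j+\operatorname{ess\,sup}M_j$, which is finite. So $\widehat H_j$ is a function of $\widehat U$. Given $U$, the variable $H_j$ is then non-degenerate and independent of $T+N$. This contradicts Lemma 1(b).

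Hence $\phi_j\le\widehat\phi_j$, and $(U,T+N,H_j+M_j)\overset d=(\widehat U,\widehat T,\widehat H_j)$. Thus $H_j+M_j$ is a function of $(U,T+N)$. Independence forces $M_j=0$, and the statement about null sets makes $H_j$ a function of $U$. All dispersions are equal and all features are homogeneous.

*Part 2, necessity.* Distinct patterns require unequal variances, so the preceding argument gives
$$(\widehat V,\widehat g(\widehat V))\overset d=(V,g(V))+N\mathbf 1.$$
If $k\notin\widehat S_j$, then $g_j(V)+N$ is a function of $V_{-k}+N\mathbf 1$. Fixing a typical value of $N$ shows that $k\notin S_j$. So $S_j\subseteq\widehat S_j$.

If $\widehat S_j\subseteq\{k\}$, then $g_j(V)-V_k=\psi(V_k+N)$ for some $\psi$. Fixing a typical $V$ shows that $\psi$ is constant almost everywhere. Then $F_j$ is proportional to an anchor mean, contrary to Assumption 1.

If $S_j=\emptyset$, homogeneity makes $T$ a function of $U$. This is impossible because $V$ has a density.

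*Part 2, sufficiency.* Assume (3.1), and write $R_j=\widehat S_j\setminus S_j$. Choose probability vectors $a_j$ with support $S_j$, distinct from one another whenever $|S_j|\ge2$. Put $c_0=0$ and $c_i=10e_i+100i\,\mathbf 1$ for $1\le i\le K$. Let $D$ be a uniformly chosen $c_i$ plus an independent uniform variable on $[0,1]^K$. Take
$$B_1\sim\mathrm{Unif}[0,1],\qquad B_2\overset d=B_1+N(0,1),\qquad L_1\sim N(0,2),\qquad L_2\sim N(0,1).$$

Let $\chi$ be smooth, zero on $(-\infty,1]$ and one on $[9,\infty)$. Using the positive integer $j$ as an amplitude, define
$$\widehat g_j(v)=a_j^\top v+j\sum_{k\in R_j}\chi(v_k-a_j^\top v).$$
On the tube $c_i+[0,1]^K+\mathbb R\mathbf 1$, this equals $a_j^\top v+j\,\mathbb I\{i\in R_j\}$.

When $D$ has center $c_i$, the value $a_j^\top(D+B_1\mathbf 1)$ lies in $[100i,100i+12]$. Choose a smooth $\chi_j$ equal to $j\,\mathbb I\{i\in R_j\}$ on each such interval, and set
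$$g_j(v)=a_j^\top v+\chi_j(a_j^\top v).$$
Then (A.3) holds with $g^1=g$ and $g^0=g^2=\widehat g$.

Each $k\in S_j$ is needed in both models, since the local derivative in $v_k$ is $a_{jk}>0$. Each $k\in R_j$ is needed in the second, since adding $10e_k$ maps tube $0$ onto tube $k$ and increases $\widehat g_j$ by $j$. This verifies Assumption 3.

Two coordinates of $(D,\widehat g(D))$ with different local gradients do not differ by a constant. Equal gradients involve only anchors and rows with $|S_j|=1$. For these rows $R_j\ne\emptyset$, and the distinct amplitudes separate them. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 4

*Part 1.* Let $\Lambda(\zeta)=\log\mathbb Ee^{\zeta L}$. For $\zeta_1,\zeta_2\in(0,1)$, (A.2) identifies
$$\log\mathbb Ee^{\zeta_1(V_1+L)+\zeta_2(V_2+L)}=\Lambda(\zeta_1+\zeta_2)+\log\mathbb Ee^{\zeta_1V_1}+\log\mathbb Ee^{\zeta_2V_2}.$$
The mixed derivative identifies $\Lambda''$ on $(0,2)$. Since $\Lambda(0+)=0$, the law of $L$ is determined up to a shift. Lemma 2 applies.

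*Part 2.* Cancel $\varepsilon_{\mathcal J}$ in (A.2). As $g$ has no scaling symmetry, some feature is non-homogeneous. Lemmas 4 and 5 then give (A.5) with the whole vector $g$ in place of $g_j$.

Write $g^{(d)}(v)=g(v-d\mathbf 1)+d\mathbf 1$. For some $d$, we have $\widehat g=g^{(d)}$ on a set of positive measure. A nonzero real-analytic function has a null zero set, so equality holds everywhere. Rescale the second model so that $\widehat g=g$.

Distinct $d$ give distinct analytic functions $g^{(d)}$, which coincide only on null sets. Let $\mu,\widehat\mu$ be the laws of $(V,g(V))$ and $(\widehat V,g(\widehat V))$. Restricting (A.5) to the graph of $g^{(d)}$ and translating back gives
$$\mathbb P(\widehat B=d)\,\mu=\mathbb P(B=d)\,\widehat\mu\qquad\text{for every }d.$$
Hence $\mu=\widehat\mu$. Cancelling $T$ in $T+L\overset d=\widehat T+\widehat L$ gives $L\overset d=\widehat L$.

*Part 3.* For a law on $\mathbb R^K$, let $\Delta$ be its total variation distance from the product of its marginals. This quantity is continuous in total variation and invariant under the transformations in the statement.

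Let $D\sim N(0,I)$. Let $B_1$ equal the symmetry $b$ with small positive probability, and $0$ otherwise. Let $B_2$ be uniform on $\{0,nb\}$ for a large integer $n$. Take $L_1\overset d=B_2$ and $L_2\overset d=B_1$.

Then $\Delta<1/10$ for $D+B_1\mathbf 1$. For $D+B_2\mathbf 1$, the event that the first two coordinates lie on the same side of $nb/2$ shows that $\Delta>2/5$. Apply Lemma 3 with all decoders equal to $g$, changing the law of $D$ little enough to keep these inequalities. Assumption 3 holds with $S_j$ the set of coordinates on which $g_j$ depends.

If every $b\neq0$ is a symmetry, take $B_1$ and $B_2$ centered normal with small and large variance, respectively. The same argument applies, using the event that the first two coordinates have the same sign. ∎

### A.6 Proof of Corollary 2

Theorem 2 identifies the column supports within each study, and these determine the canonical decomposition. This proves the first claim.

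For the second, use Theorem 1(1) with one non-anchor feature. Give it the row $\{1\}$ in study 1 and a nonempty row $S'$ in every other study. Place each study's factors in that study's own block. The blocks meet only at the origin, which the masked inputs avoid almost surely, so the study decoders are restrictions of one common decoder.

The count distributions do not depend on $S'$, while the number of canonically shared columns is $K-|S'\triangle\{1\}|$. The choices $S'=\{1,\dots,i\}$ for $1\le i\le K$, together with $S'=\{2,\dots,K\}$, give every value from $0$ to $K$. ∎
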